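\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\orc}{\mathrm{or}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\sI}{s_{\mathrm{in}}}
\newcommand{\sO}{s_{\mathrm{out}}}

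\title{Conformal prediction under the envelope distribution:\\ the exact price of overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The envelope of several sources is the normalized pointwise maximum of their feature densities. \citet{hcc} use it to obtain approximate coverage beyond mixtures, assuming that every source is Lipschitz relative to it. We ask what this assumption is worth. We first give a method with finite-sample coverage under the envelope that needs no smoothness: it counts errors from all sources, but successes only from a selected source. We then find the smallest expected length that any such method can have, and show that ours attains it asymptotically. The optimal set is randomized, and its excess over the oracle length is caused by overlap between the sources. A known Lipschitz bound $L$ turns out to be worth everything or nothing. With $n$ observations per source in dimension $d$, the local minimax length is the oracle length if $L\ll n^{3/(2d)}$, and the assumption-free length if $L\gg n^{3/(2d)}$. Finally, we characterize what is attainable for every continuous, monotone, homogeneous way of pooling the source densities. Only mixtures are free of cost, and the overlap population cannot be covered nontrivially.
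\end{abstract}

\noindent\textbf{Keywords:} Multi-source predictive inference, envelope distribution, covariate shift, optimal prediction sets, closeness testing

\section{Introduction}

When data come from several sources, one must decide which population a prediction set should cover. A mixture counts a type of individual once for each source in which that type appears. \citet{hcc} propose a different reference, the \emph{envelope distribution}, which weights each type by the source that represents it best. The envelope describes the union of the sources, and it does not change when a source is duplicated.

Their method, \texttt{MS-RLCP}, has approximate coverage when the test density and all source densities are Lipschitz relative to the envelope. The condition on the test density describes the target. The condition on the sources remains even when the target is the envelope itself. This leads to our question: \emph{what does it cost to cover the envelope of arbitrary sources, and how much smoothness removes the cost?}

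\subsection{Problem setup}

Let $\cX\subseteq\R^d$ be a Borel set, let $\cY$ be a standard Borel space, and fix $\alpha\in(0,1)$. A \emph{system} $P=(P_1,\dots,P_K)$ consists of $K$ laws $P_k=P_{k,X}\times P_{Y\mid X}$ with a shared conditional distribution. We observe independent i.i.d.\ samples from $P_1,\dots,P_K$. Write
\[
S=\sum_{k=1}^KP_k,\qquad \pi_k=\frac{\mathrm dP_{k,X}}{\mathrm dS_X},\qquad v=\max_k\pi_k,\qquad \rho=\frac1v .
\]
The vector $\pi(x)$ lies in the probability simplex. The \emph{local overlap} $\rho(x)\in[1,K]$ is the effective number of sources present at $x$. The envelope distribution is
\[
\mathrm d\bar P=B^{-1}v\dd S,\qquad B=\int v\dd S\in[1,K],
\]
and $\bar\E$ denotes expectation under it.

A method returns a possibly randomized, jointly measurable set $\hat C(x)\subseteq\cY$. Its \emph{profile} at $P$ is $m_P(x,y)=\P(y\notin\hat C(x))$, where the probability is over the data and the randomization. We call the method \emph{valid} if
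\begin{equation}\label{eq:valid}
\bar\E[m_P(X,Y)]\le\alpha\qquad\text{for every system }P,
\end{equation}
and \emph{valid on $\cM$} if this holds for all $P\in\cM$. When we discuss length, $\Lambda$ is a finite measure on $\cY$, such as counting measure on finitely many labels or Lebesgue measure on an interval. A profile $m$ has expected length $\Len_P(m)=\iint(1-m)\dd\Lambda\dd\bar P_X$.

\subsection{Related work}

\paragraph{Multi-source conformal prediction.}
The closest work is \citet{hcc}, from which we take the envelope and the idea of selecting the locally dominant source. The random localization that they and we use is due to \citet{rlcp}. \citet{lu} and \citet{gwcp} cover a given mixture, and \citet{yangjin} cover all mixtures at once. Since $\bar P\le S$, covering the uniform mixture at miscoverage level $\alpha/K$ gives \eqref{eq:valid}. This pays the factor $K$ even for disjoint sources, where we show that nothing need be paid.

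\paragraph{Unknown covariate shift.}
Weighted conformal prediction \citep{tibs} needs the true weights, here $v$. With estimated weights, its guarantee loses an unknown $L_1$ error \citep{leicandes}. Nontrivial finite-sample coverage is impossible under a completely unknown shift \citep{ykt}. Sensitivity analysis \citep{jin,yin} assumes bounds on the weights, and applies the upper bound to errors and the lower bound to successes. Our calibration has the same form, but its bounds hold automatically.

\paragraph{Certifying similarity.}
For two sources, $B=1+\mathrm{TV}(P_1,P_2)$. Classifiers give distribution-free lower bounds on total variation \citep{michel}, whereas upper bounds must be trivial \citep{blurred,inouzhe}. This asymmetry underlies our results. Like \citet{inouzhe}, we hide differences between distributions in a fine random partition.

\paragraph{Inference from collisions.}
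\citet{leebarber} use repeated feature values for distribution-free regression inference, up to support size $n^2$. Our exponent $3/2$ comes from closeness testing, which needs order $M^{2/3}$ samples on $M$ points \citep{batu,valiant,chan}. We borrow the device of masking light cells by heavy ones from that literature, and flattening from \citet{dk}.

\paragraph{Other target populations.}
Overlap weights \citep{lmz} and matching weights \citep{ligreene} target the harmonic mean and the minimum of two densities. \citet{souto} cover the overlap population using the true weights. We are not aware of earlier distribution-free optimality results for these targets or for the envelope.

\subsection{Our approach}

The envelope mass of a set is at most its total mass under all sources. It is at least the mass obtained by consulting one source at each $x$, however that source is chosen. Both bounds are linear in the sources, so both can be calibrated. The resulting method, Envelope Conformal Prediction (\texttt{ECP}), and matching lower bounds give the following.
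\begin{itemize}
\item \textbf{Coverage without source smoothness.} \texttt{ECP} satisfies \eqref{eq:valid} at every sample size. Its localized version approximately covers Lipschitz tilts of the envelope (Theorem~\ref{thm:cover}).
\item \textbf{The exact price.} Every valid method obeys a constraint in which excess miscoverage is multiplied by $\rho$. This determines the optimal length, which \texttt{ECP} attains (Theorem~\ref{thm:price}).
\item \textbf{A sharp smoothness threshold.} A Lipschitz bound removes the whole price below $n^{3/(2d)}$ and none of it above (Theorem~\ref{thm:threshold}).
\item \textbf{General pools.} For other pools of the source densities, the price is set by the concave majorant and convex minorant of the pooling function (Theorem~\ref{thm:pool}).
\end{itemize}

\section{Envelope Conformal Prediction}

\subsection{Two structured settings}\label{sec:warm}

Selection alone does not cover the envelope. Cut $[0,1]$ into $KN$ equal intervals and deal them cyclically to the sources. Let source $k$ be uniform on its intervals, with $Y=k$ there and score $|y-k|$. With a fixed box kernel, \texttt{MS-RLCP} reports the singleton $\{\hat k\}$ with probability tending to one as the samples grow. The selected source $\hat k$ depends on the test point only through its perturbation, and given that perturbation $Y$ is nearly uniform on $[K]$ when $N$ is large. Coverage under the envelope is then close to $1/K$.

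Covering every source does not suffice either. Let $\cX_0,\dots,\cX_K$ be disjoint. Suppose that all sources put the same measure of mass $1-\alpha$ on $\cX_0$, and that source $k$ puts its remaining mass on $\cX_k$. A set that covers exactly on $\cX_0$ has coverage $1-\alpha$ under every mixture. Under the envelope its coverage is $(1-\alpha)/(1-\alpha+K\alpha)$, which is $0.47$ for $K=10$ and $\alpha=0.1$. The errors of the sources add up, while their successes count only once.

\subsection{The method}

\texttt{ECP} calibrates as if the second example were always true. Split each source into a training part and calibration points $Z_{i,k}=(X_{i,k},Y_{i,k})$, $i\in[n_k]$. Let $n_\eff=\min_kn_k\ge1$.

\paragraph{Step I: Scores and source selection.}
Use the training data to fit a selection rule $\hat k:\cX\to[K]$ and two real-valued scores $\sI,\sO$. Choose a weight $w:\cX\to[0,w_{\max}]$. The basic version has $w\equiv w_{\max}=1$. The localized version takes a bounded kernel $H$, with each $H(x,\cdot)$ a density on $\R^d$. It draws $\tilde X\sim H(X_\test,\cdot)$ and sets $w=H(\cdot,\tilde X)$ and $w_{\max}=\sup H$. In that version $\hat k$ and the scores may also depend on $\tilde X$.

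\paragraph{Step II: Asymmetric calibration.}
For $z=(x,y)$ and $t\in[-\infty,\infty]$, define
\begin{equation}\label{eq:loss}
\ell_k(z,t)=w(x)\Big[(1-\alpha)\one\{\sO(z)>t\}-\alpha\one\{\sI(z)\le t\}\one\{\hat k(x)=k\}\Big].
\end{equation}
With the convention $\inf\emptyset=\infty$, compute
\begin{equation}\label{eq:that}
\hat R(t)=\sum_{k=1}^K\frac1{n_k}\sum_{i=1}^{n_k}\ell_k(Z_{i,k},t),\qquad
\hat t=\inf\Big\{t:\hat R(t)+\frac{w_{\max}}{n_\eff}\le0\Big\}.
\end{equation}

\paragraph{Step III: Prediction.}
Using an independent coin, return
\[
\hat C(x)=\begin{cases}\{y:\sO(x,y)\le\hat t\}&\text{with probability }1-\alpha,\\
\{y:\sI(x,y)\le\hat t\}&\text{with probability }\alpha.\end{cases}
\]

\subsection{Role of the selection rule and the two scores}

A poor selection rule credits fewer successes and enlarges the set, but it cannot harm coverage. Taking $\sI=\sO$ removes the coin. We allow two scores because the shortest sets need them. Source-specific scores are included through $s(x,y)=s_{\hat k(x)}(x,y)$. Unlike in \texttt{MS-RLCP}, every source must evaluate the fitted scores on its own calibration data and report its term of $\hat R$.

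\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Finite-sample coverage}

\begin{theorem}\label{thm:cover}
For every system, all sample sizes and every training procedure, the following hold.
\begin{enumerate}
\item[(a)] Basic \texttt{ECP} satisfies \eqref{eq:valid}.
\item[(b)] Suppose $\mathrm dP_\test=g(x)\dd\bar P$, where $g:\R^d\to[0,\infty)$ is $L$-Lipschitz. Then localized \texttt{ECP} satisfies
\[
\P\big(Y_\test\in\hat C(X_\test)\big)\ge1-\alpha-L\,\E_{X\sim\bar P_X,\ \tilde X\sim H(X,\cdot)}\|X-\tilde X\|_2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cover}. Theorem 3.1 of \citet{hcc} assumes in addition that every $\mathrm dP_{k,X}/\mathrm d\bar P_X$ is $L$-Lipschitz and that $g$ is bounded. It has the coefficient $2L(1+2\|g\|_\infty/B)$ in place of $L$, and two further error terms. In return for its stronger guarantee, \texttt{ECP} is conservative where the sources overlap. We show next that \eqref{eq:valid} makes this unavoidable.

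\subsection{The exact price of overlap}

For a measurable $m:\cX\times\cY\to[0,1]$, define
\[
\Psi_P(m)=\bar\E\big[\rho\,(m-\alpha)_+-(\alpha-m)_+\big].
\]
With $\rho$ replaced by $1$, the inequality $\Psi_P(m)\le0$ would be ordinary coverage at $P$.

\begin{assumption}\label{as:reg}
$S_X$ has no atoms, $P_{Y\mid X}$ has a density $p=p(y\mid x)$ with respect to $\Lambda$, and the laws of $p(Y\mid X)$ and $\rho(X)p(Y\mid X)$ under $\bar P$ have no atoms.
\end{assumption}

Under this assumption, the function
\[
F(\lambda)=(1-\alpha)\bar\E[\rho\one\{\rho p<\lambda\}]-\alpha\bar P(p\ge\lambda),\qquad\lambda\ge0,
\]
is continuous and nondecreasing, with $F(0)=-\alpha$ and $F(\infty)>0$. Let $\lambda_*>0$ be its smallest root, and put
\begin{equation}\label{eq:mstar}
m_*=(1-\alpha)\one\{\rho p<\lambda_*\}+\alpha\one\{p<\lambda_*\},\qquad\Len_*(P)=\Len_P(m_*).
\end{equation}
Replacing $\rho$ by $1$ in these definitions gives $\lambda_\orc$, $m_\orc=\one\{p<\lambda_\orc\}$ and $\Len_\orc(P)$. This is the usual highest-density set, which is shortest when $P$ is known.

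Let $\hat p$ and a simplex-valued $\hat\pi$ be fitted on the training data, and let $\hat v=\max_k\hat\pi_k$. We call the estimates \emph{consistent} if
\begin{equation}\label{eq:consistent}
\E\iint\min\big\{1,\ |\hat p-p|+\|\hat\pi-\pi\|_2\big\}\dd\Lambda\dd S_X\longrightarrow0 .
\end{equation}

\begin{theorem}\label{thm:price}
Let $P$ satisfy Assumption~\ref{as:reg}.
\begin{enumerate}
\item[(a)] At all sample sizes, every valid method has $\Psi_P(m_P)\le0$ and $\Len_P(m_P)\ge\Len_*(P)$.
\item[(b)] If the estimates are consistent and $n_\eff\to\infty$, then basic \texttt{ECP} with
\begin{equation}\label{eq:tuning}
\hat k\in\arg\max_k\hat\pi_k,\qquad\sI=-\hat p,\qquad\sO=-\hat p/\hat v
\end{equation}
has $\Len_P(m_P)\to\Len_*(P)$.
\item[(c)] $\Len_*(P)\ge\Len_\orc(P)$, with equality if and only if $\rho=1$ $\bar P$-almost surely on $\{p<\lambda_\orc\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. The optimal set always contains the core $\{p\ge\lambda_*\}$. With probability $1-\alpha$ it also contains the fringe $\{\lambda_*/\rho\le p<\lambda_*\}$, which is empty wherever only one source is present. Part (b) needs no rate of convergence.

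\begin{remark}[Benefit of heterogeneity]
By part (c), disjoint sources cost nothing. Identical sources do have a cost, although their envelope is just their common law. The reason is that no sample can exclude a finely interleaved version of the second example in Section~\ref{sec:warm}.
\end{remark}

\subsection{How much smoothness removes the price}

Let $\cX=[0,1]^d$ and let each source have $n$ observations, with $K$ and $d$ fixed. Let $\cM(L)$ be the class of systems for which $\pi$ is $L$-Lipschitz on a set of full $S_X$-measure. The densities $g_k=\mathrm dP_{k,X}/\mathrm d\bar P_X$ satisfy $g_k=B\pi_k/v$ and $\pi_k=g_k/\sum_jg_j$. So this is the source assumption of \citet{hcc}, up to a factor in $L$ that depends only on $K$.

As their Remark 3.1 stresses, the assumption allows an irregular factor common to all source densities. We therefore ask that short length be stable under small common factors. For $r:\cX\to[0,\infty)$, let $P^r$ be the system with $\mathrm dP_k^r\propto r\dd P_k$. Define the local minimax length
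\[
\Len\big(P;(L_n)\big)=\inf_{(\hat C_n)}\ \sup_{(r_n)}\ \limsup_{n\to\infty}\ \Len_{P^{r_n}}(m_{P^{r_n}}).
\]
The infimum is over sequences of methods with $\hat C_n$ valid on $\cM(L_n)$. The supremum is over sequences with $\int|r_n-1|\dd S\to0$.

\begin{theorem}\label{thm:threshold}
Let $P$ satisfy Assumption~\ref{as:reg}, let $S_X$ have a bounded Lebesgue density, and let $\pi$ be Lipschitz on $\cX$. If $L_n\to\infty$, then
\[
\Len\big(P;(L_n)\big)=\begin{cases}\Len_\orc(P)&\text{if }L_n/n^{3/(2d)}\to0,\\[2pt]
\Len_*(P)&\text{if }L_n/n^{3/(2d)}\to\infty.\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. In the first case, the method checks $\hat\pi$ on pairs of nearby observations. It calibrates with the weights $\hat v$ if the check passes, and runs \texttt{ECP} otherwise. It is valid on $\cM(L_n)$ for every learner that returns an $L_n$-Lipschitz $\hat\pi$. It reaches the oracle length whenever the estimates are consistent and $\hat\pi$ has root mean squared error $O(n^{-1/4})$.

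\begin{remark}[Comparison with localization]
For bounded densities, the box-kernel bound of \citet{hcc} tends to $1-\alpha$ only if $Lh\to0$ and $h^d\gtrsim\sqrt{\log n/n}$. It therefore needs $L\ll(n/\log n)^{1/(2d)}$. Any argument that needs calibration points within $o(1/L)$ of the test point stops at $L\asymp n^{1/d}$. For coverage of the envelope itself, the true limit $n^{3/(2d)}$ lies beyond both.
\end{remark}

\subsection{Other pools of the sources}

A \emph{pooling function} is a nonzero, continuous, coordinatewise nondecreasing map $\phi:[0,\infty)^K\to[0,\infty)$ with $\phi(cu)=c\phi(u)$ for $c\ge0$. Its target law is proportional to $\phi(\pi)\dd S$. Linear functions give mixtures, and $\phi=\max$ gives the envelope. A method is \emph{$\phi$-valid} if $\int(m_P-\alpha)\phi(\pi)\dd S\le0$ for every system.

Let $\phi^+$ be the least concave majorant of $\phi$ on the simplex, and let $\phi^-$ be its greatest convex minorant. Define
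\[
\Psi_P^\phi(m)=\int\big[(m-\alpha)_+\,\phi^+(\pi)-(\alpha-m)_+\,\phi^-(\pi)\big]\dd S .
\]
For the envelope, $\phi^+=1$ and $\phi^-=\phi$, so that $\Psi_P^\phi=B\Psi_P$.

\begin{theorem}\label{thm:pool}
Let $\phi$ be a pooling function and let $S_X$ have no atoms.
\begin{enumerate}
\item[(a)] At all sample sizes, every $\phi$-valid method satisfies $\Psi^\phi_P(m_P)\le0$.
\item[(b)] If $m:\cX\times\cY\to[0,1]$ is measurable and $\Psi_P^\phi(m)<0$, then there are $\phi$-valid methods whose profiles at $P$ converge uniformly to $m$ as all sample sizes grow.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:pool}
Consider a $\phi$-valid method and a system for which $S_X$ has no atoms.
\begin{enumerate}
\item[(a)] If $\phi$ vanishes at every vertex of the simplex, then $m_P\le\alpha$ almost everywhere under the target law.
\item[(b)] Suppose that the sources are identical and $\phi$ is not linear. Then the coverage strictly exceeds $1-\alpha$, unless $m_P=\alpha$ almost everywhere.
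\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:pool}. For $K\ge2$, part (a) applies to the minimum and to the harmonic and geometric means. If the response has a positive density on $\R$, valid sets for these targets have infinite expected Lebesgue length. Thus the union of the sources can be covered without assumptions, but their intersection cannot, even when the sources are identical.

\section{A Worked Example}

Let $\Lambda$ be Lebesgue measure on $[-1,1]$, let $p(y\mid x)=1-|y|$, and let the feature laws be arbitrary and nonatomic. Put $\bar v=\bar\E[v]\in[1/K,1]$. For $\lambda\le1$, the set $\{p\ge\lambda\}$ has length $2(1-\lambda)$ and miscoverage $\lambda^2$. Hence $F(\lambda)=(1-\alpha)\bar v\lambda^2-\alpha(1-\lambda^2)$, and \eqref{eq:mstar} gives
\[
\Len_*(P)=2-2\sqrt{\alpha\{\alpha+(1-\alpha)\bar v\}},\qquad\Len_\orc(P)=2-2\sqrt\alpha .
\]
Disjoint sources have $\bar v=1$, and $K$ identical sources have $\bar v=1/K$. At $\alpha=0.1$ the values are as follows.
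\begin{center}
\begin{tabular}{lccccc}
\toprule
Number of identical sources&$1$&$2$&$5$&$10$&$\infty$\\
\midrule
Optimal valid length&$1.368$&$1.531$&$1.665$&$1.724$&$1.800$\\
\bottomrule
\end{tabular}
\end{center}
Duplicating a source leaves the target unchanged and adds data, yet it lengthens the best valid set. The limit $2(1-\alpha)$ is the length of the rule that ignores the data, returning $\cY$ with probability $1-\alpha$ and the empty set otherwise.

\section{Discussion}

Smoothness of the sources is not needed to cover their envelope. It serves to certify that sources which look alike really do overlap, and this saves exactly $\Len_*-\Len_\orc$ in length. Our optimality results concern the envelope itself and are first order. We have not determined the optimal length for covering all of its Lipschitz tilts at once, or the behavior in the window $L_n\asymp n^{3/(2d)}$. The lower bound in Theorem~\ref{thm:threshold} uses irregular common factors, and the threshold may move if these are excluded.

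\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et al.(2024)]{crc} A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei and T. Schuster. Conformal risk control. \emph{ICLR}, 2024.
\bibitem[Batu et al.(2013)]{batu} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. \emph{J. ACM}, 2013.
\bibitem[Bhattacharyya and Barber(2024)]{gwcp} A. Bhattacharyya and R. F. Barber. Group-weighted conformal prediction. arXiv:2401.17452.
\bibitem[Chan et al.(2014)]{chan} S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.
\bibitem[Diakonikolas and Kane(2016)]{dk} I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem[Hore and Barber(2025)]{rlcp} R. Hore and R. F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. \emph{JRSS B}, 2025.
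\bibitem[Hore and Barber(2026)]{blurred} R. Hore and R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.
\bibitem[Hore et al.(2026)]{hcc} R. Hore, A. Chatterjee and S. Choudhury. Multi-source conformal prediction: leveraging heterogeneity via localization. arXiv:2609.14531.
\bibitem[Inouzhe Valdes(2026)]{inouzhe} H. Inouzhe Valdes. Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039.
\bibitem[Jin et al.(2023)]{jin} Y. Jin, Z. Ren and E. J. Cand\`es. Sensitivity analysis of individual treatment effects: a robust conformal inference approach. \emph{PNAS}, 2023.
\bibitem[Lee and Barber(2021)]{leebarber} Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.
\bibitem[Lei and Cand\`es(2021)]{leicandes} L. Lei and E. J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{JRSS B}, 2021.
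\bibitem[Li and Greene(2013)]{ligreene} L. Li and T. Greene. A weighting analogue to pair matching in propensity score analysis. \emph{Int. J. Biostat.}, 2013.
\bibitem[Li et al.(2018)]{lmz} F. Li, K. L. Morgan and A. M. Zaslavsky. Balancing covariates via propensity score weighting. \emph{JASA}, 2018.
\bibitem[Lu et al.(2023)]{lu} C. Lu, Y. Yu, S. P. Karimireddy, M. I. Jordan and R. Raskar. Federated conformal predictors for distributed uncertainty quantification. \emph{ICML}, 2023.
\bibitem[Michel et al.(2020)]{michel} L. Michel, J. N\"af and N. Meinshausen. High probability lower bounds for the total variation distance. arXiv:2005.06006.
\bibitem[Souto and Diamantis(2026)]{souto} H. G. Souto and I. Diamantis. Uncertainty quantification for topological treatment effects. arXiv:2610.41593.
\bibitem[Tibshirani et al.(2019)]{tibs} R. J. Tibshirani, R. F. Barber, E. J. Cand\`es and A. Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
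\bibitem[Valiant(2011)]{valiant} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 2011.
\bibitem[van der Vaart(1998)]{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Yang and Jin(2026)]{yangjin} Y. Yang and Y. Jin. Multi-distribution robust conformal prediction. arXiv:2601.02998.
\bibitem[Yang et al.(2022)]{ykt} Y. Yang, A. K. Kuchibhotla and E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. arXiv:2203.01761.
\bibitem[Yin et al.(2024)]{yin} M. Yin, C. Shi, Y. Wang and D. M. Blei. Conformal sensitivity analysis for individual treatment effects. \emph{JASA}, 2024.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proofs of Theorems \ref{thm:cover} and \ref{thm:price}}

The three lemmas used in this appendix are stated and proved in Appendix~\ref{app:lemmas}.

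\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

Fix the training data and, in the localized version, the value $\tilde x$ of the perturbation. At threshold $t$, the probability over the coin that $z$ is missed, denoted $m_t(z)$, satisfies
\[
m_t-\alpha=(1-\alpha)\one\{\sO>t\}-\alpha\one\{\sI\le t\}.
\]
Since $\pi_{\hat k(x)}(x)\le v(x)\le1$,
\[
\int w\,(m_t-\alpha)\,v\dd S\le\int w\big[(1-\alpha)\one\{\sO>t\}-\alpha\one\{\sI\le t\}\pi_{\hat k}\big]\dd S=\sum_k\int\ell_k(z,t)\dd P_k(z).
\]
The losses \eqref{eq:loss} meet the conditions of Lemma~\ref{lem:cal}. Hence $\bar\E[w\,(m-\alpha)]\le0$, where $m=\E[m_{\hat t}]$. Averaging over the training data with $w\equiv1$ proves (a).

For (b), let $m(z;\tilde x)$ be the probability of missing $z$ when the perturbation is $\tilde x$. We have shown that $\int H(x,\tilde x)\{m(z;\tilde x)-\alpha\}\dd\bar P(z)\le0$ for every $\tilde x$. Since $g(\tilde x)\ge0$, the test miscoverage minus $\alpha$ is
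\begin{align*}
&\iint g(x)H(x,\tilde x)\{m(z;\tilde x)-\alpha\}\dd\bar P(z)\dd\tilde x\\
&\qquad\le\iint\{g(x)-g(\tilde x)\}H(x,\tilde x)\{m(z;\tilde x)-\alpha\}\dd\bar P(z)\dd\tilde x\ \le\ L\,\E\|X-\tilde X\|_2 .
\end{align*}
This proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

Theorem~\ref{thm:pool}(a), whose proof does not use the present theorem, gives $\Psi_P(m_P)\le0$. Lemma~\ref{lem:np} then gives (a). Part (b) follows from (a), Theorem~\ref{thm:cover} and Lemma~\ref{lem:cons}.

For (c), we have $\bar\E[m_*-\alpha]\le\Psi_P(m_*)=0$, so \eqref{eq:np2} gives $\Len_*\ge\Len_\orc$. Moreover,
\[
\Psi_P(m_\orc)=(1-\alpha)\bar\E\big[(\rho-1)\one\{p<\lambda_\orc\}\big].
\]
If this vanishes, \eqref{eq:np1} gives $\Len_\orc\ge\Len_*$. Conversely, if the two lengths agree, then $m_*$ attains equality in \eqref{eq:np2}. So $m_*=m_\orc$ almost surely, and $\Psi_P(m_\orc)=0$.\qed

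\subsection{Supporting lemmas and their proofs}\label{app:lemmas}

The first lemma applies the replacement argument of \citet[Theorem 4.1]{gwcp} to monotone losses, as in conformal risk control \citep{crc}.

\begin{lemma}\label{lem:cal}
Let measurable losses $\ell_k(z,t)$ be nonincreasing and right-continuous in $t\in[-\infty,\infty]$. Suppose that they take values in an interval of length $w_{\max}$ and that $\ell_k(z,\infty)\le0$. Define $\hat t$ by \eqref{eq:that}, and let $R(t)=\sum_k\int\ell_k(z,t)\dd P_k(z)$. Then $\E R(\hat t)\le0$.
\end{lemma}

\begin{proof}
Let $t_0=\inf\{t:\hat R(t)\le0\}$. The set contains $\infty$, and right-continuity gives $\hat R(t_0)\le0$. Replace $Z_{i,k}$ by an independent copy, and call the results $\hat R^{ik}$ and $\hat t^{ik}$. Then $\hat R\le\hat R^{ik}+w_{\max}/n_\eff$, so $\hat t^{ik}\ge t_0$. Also, $\hat t^{ik}$ has the law of $\hat t$ and is independent of $Z_{i,k}$. Therefore
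\[
\E R(\hat t)=\sum_k\frac1{n_k}\sum_i\E\,\ell_k(Z_{i,k},\hat t^{ik})\le\E\hat R(t_0)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:np}
Under Assumption~\ref{as:reg}, $\Psi_P(m_*)=0$, and every measurable $m$ with values in $[0,1]$ satisfies
\begin{align}
\Len_P(m)&\ge\Len_*(P)-\Psi_P(m)/\lambda_*,\label{eq:np1}\\
\Len_P(m)&\ge\Len_\orc(P)-\bar\E[m-\alpha]/\lambda_\orc.\label{eq:np2}
\end{align}
Equality in \eqref{eq:np2} forces $m=m_\orc$ $\bar P$-almost surely.
\end{lemma}

\begin{proof}
By definition, $\Psi_P(m_*)=F(\lambda_*)=0$. The quantity $\lambda_*\Len_P(m)+\Psi_P(m)$ is the integral against $\bar P_X\times\Lambda$ of
\[
\lambda_*(1-m)+p\,\{\rho(m-\alpha)_+-(\alpha-m)_+\}.
\]
As a function of $m$, this has slope $p-\lambda_*$ on $[0,\alpha]$ and slope $\rho p-\lambda_*$ on $[\alpha,1]$. It is minimized at $0$ if $p\ge\lambda_*$, at $\alpha$ if $p<\lambda_*\le\rho p$, and at $1$ if $\rho p<\lambda_*$. These are the values of $m_*$, which proves \eqref{eq:np1}. The same argument with $1$ in place of $\rho$ proves \eqref{eq:np2}. There the minimizer is unique outside the null set $\{p=\lambda_\orc\}$.
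\end{proof}

For later use, define the \emph{plug-in method} at level $\alpha$. It applies \eqref{eq:that} with $w_{\max}=1$ and
\[
\ell_k(z,t)=\hat v(x)\big(\one\{-\hat p(y\mid x)>t\}-\alpha\big),
\]
and returns $\{y:-\hat p(y\mid x)\le\hat t\}$.

\begin{lemma}\label{lem:cons}
Let $P$ satisfy Assumption~\ref{as:reg}. Let the data come from systems $P^{(n)}$ with $P_k^{(n)}\to P_k$ in total variation. Suppose that \eqref{eq:consistent} holds, $n_\eff\to\infty$ and $\alpha_n\to\alpha$. At level $\alpha_n$, the expected length at $P^{(n)}$ is at most $\Len_*(P)+o(1)$ for \texttt{ECP} with \eqref{eq:tuning}, and at most $\Len_\orc(P)+o(1)$ for the plug-in method.
\end{lemma}

\begin{proof}
Fix $0<\lambda<\lambda_*$, so that $F(\lambda)<0$. The sets $\{p=\lambda\}$ and $\{\rho p=\lambda\}$ are $S$-null. Since $p>0$ on them, they are also $(S_X\times\Lambda)$-null. Thus $\one\{\hat p\ge\lambda\}\to\one\{p\ge\lambda\}$ and $\one\{\hat p/\hat v\ge\lambda\}\to\one\{\rho p\ge\lambda\}$ in expected $L_1(S_X\times\Lambda)$ distance. The same holds in $L_1(S)$, because $S\ll S_X\times\Lambda$. Further, $0\le v-\pi_{\hat k}\le2\|\hat\pi-\pi\|_2$.

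Given the training data, the mean of $\hat R(-\lambda)$ therefore tends to $BF(\lambda)<0$ in probability, and its variance is at most $K/n_\eff$. So $\P(\hat t\le-\lambda)\to1$. The envelopes converge in total variation and $\Lambda$ is finite, so the expected length is at most
\[
\iint\big[(1-\alpha)\one\{\rho p\ge\lambda\}+\alpha\one\{p\ge\lambda\}\big]\dd\Lambda\dd\bar P_X+o(1).
\]
Now let $\lambda\uparrow\lambda_*$. For the plug-in method, the mean of $\hat R(-\lambda)$ tends to $B\{\bar P(p<\lambda)-\alpha\}$. This is negative for $\lambda<\lambda_\orc$, and the rest is the same.
\end{proof}

\section{General pools}\label{app:pool}

Products and quotients of vectors are taken coordinatewise.

\subsection{Random splitting}\label{app:split}

A \emph{splitting} is a family of measurable maps $h^1,\dots,h^T:\cX\times\cY\to[0,1]^K$ of the form $h^l(x,y)=\theta^l(x)\one_{A_l}(x,y)$, with $\sum_lh_k^l=1$ for each $k$. Given disjoint cells $G_j\subseteq\cX$, draw independent uniform labels $\xi_j\in[T]$ and set
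\begin{equation}\label{eq:D}
D(x,y)=T\,h^{\xi_j}(x,y)\qquad\text{for }x\in G_j .
\end{equation}
Then $0\le D_k\le T$, and for each $z$ with feature in a cell,
\begin{equation}\label{eq:moments}
\E D_k(z)=1,\qquad\E\,\phi(\pi D)(z)=\sum_l\phi(\pi h^l)(z).
\end{equation}

Put $c_k=\int D_k\dd P_k$. If all $c_k>0$, define $\mathrm dP_k^D=D_k\dd P_k/c_k$. These laws form a system. Indeed, at $x\in G_j$ their shared conditional law is $P_{Y\mid X=x}$ conditioned on the section of $A_{\xi_j}$, and the points $x$ where that section is null carry no mass. By homogeneity, the unnormalized target of $P^D$ is $\phi(\pi D/c)\dd S$.

\subsection{Proof of Theorem~\ref{thm:pool}(a)}

Fix a splitting. Since $S_X$ has no atoms, there are finite partitions $(G_j)$ of $\cX$ with $\max_jS_X(G_j)\to0$. All limits below are along these partitions, with the sample sizes fixed. We have $\E c_k=1$ and $\operatorname{Var}c_k\le T^2\max_jS_X(G_j)$, so $c_k\to1$ in probability.

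Let $\mathbf z=(z_{i,k})$ denote all the data, let $\mathbf P$ be its law under $P$, and let $m(z;\mathbf z)$ be the probability of missing $z$ given the data. Define
\[
I=\iint\{m(z;\mathbf z)-\alpha\}\,\phi(\pi D)(z)\prod_{i,k}D_k(z_{i,k})\dd\mathbf P(\mathbf z)\dd S(z).
\]
The integrand is bounded uniformly over partitions. Suppose all $c_k>0$. Replacing $\phi(\pi D)$ by $\phi(\pi D/c)$ turns $I$ into a positive multiple of the integral that defines $\phi$-validity at $P^D$, which is nonpositive. Since $\phi$ is uniformly continuous on bounded sets and $c_k\to1$, it follows that $\limsup\E I\le0$.

When $z$ and all the $z_{i,k}$ lie in distinct cells, the factors of the integrand depend on independent labels. The remaining configurations have $(\mathbf P\times S)$-measure tending to zero. Fubini's theorem and \eqref{eq:moments} now give
\begin{equation}\label{eq:split}
\int(m_P-\alpha)\sum_l\phi(\pi h^l)\dd S=\lim\E I\le0 .
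\end{equation}

It remains to choose the splitting. The graph of $\phi$ over the simplex is compact and lies in an affine space of dimension $K$. By Carath\'eodory's theorem and homogeneity, $\phi^+(u)$ and $\phi^-(u)$ are the maximum and minimum of $\sum_{l=1}^{K+1}\phi(u\theta^l)$ over $\theta^l\in[0,1]^K$ with $\sum_l\theta_k^l=1$. The objective is continuous and the constraint set is compact, so there are measurable optimizers $\theta_+^l(u)$ and $\theta_-^l(u)$. Let $A=\{m_P>\alpha\}$, and take the $2(K+1)$ maps $\theta_+^l(\pi)\one_A$ and $\theta_-^l(\pi)\one_{A^c}$. Then \eqref{eq:split} reads $\Psi_P^\phi(m_P)\le0$.\qed

\subsection{Proof of Theorem~\ref{thm:pool}(b)}

On the simplex, $\phi^+(u)$ is the infimum of $a\cdot u$ over linear majorants $a$ of $\phi$, and $\phi^-(u)$ is the supremum of $b\cdot u$ over linear minorants $b$. Majorants are nonnegative. Minorants may be taken nonnegative too. To see this, let $u'$ agree with $u$ where $b_k>0$ and vanish elsewhere. Then $b_+\cdot u=b\cdot u'\le\phi(u')\le\phi(u)$.

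Take countable dense families of such majorants and minorants, and optimize at $\pi(x)$ over their first $j$ members. For large $j$, dominated convergence gives measurable, finitely valued choices $a(x),b(x)$ with
\begin{equation}\label{eq:strict}
\int\big[(m-\alpha)_+\,a\cdot\pi-(\alpha-m)_+\,b\cdot\pi\big]\dd S<0 .
\end{equation}

Set $m_t=m\one\{t<0\}$ and $\ell_k(\cdot,t)=a_k(m_t-\alpha)_+-b_k(\alpha-m_t)_+$. These losses satisfy Lemma~\ref{lem:cal} for a finite $w_{\max}$. Return $\{y:m_{\hat t}(x,y)<U\}$, with $U$ uniform on $(0,1)$. At every system $P'$, the integral $\int(m_t-\alpha)\phi(\pi')\dd S'$ is at most the corresponding $R(t)$, so the method is $\phi$-valid. At $P$, \eqref{eq:strict} and the law of large numbers give $\P(\hat t<0)\to1$. The profile is $m\,\P(\hat t<0)$, which converges uniformly to $m$.\qed

\subsection{Proof of Corollary~\ref{cor:pool}}

In (a), convexity gives $\phi^-=0$. Hence $\int(m_P-\alpha)_+\phi(\pi)\dd S\le\Psi_P^\phi(m_P)\le0$.

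In (b), $\pi$ equals the center $u_0$ of the simplex, and the target is the common law $P_1$. The function $\phi^+-\phi^-$ is concave and nonnegative. If it vanished at $u_0$, it would vanish everywhere and $\phi$ would be linear. So $\phi^+(u_0)>\phi^-(u_0)$. If the coverage is exactly $1-\alpha$, then $\int(m_P-\alpha)_+\dd S=\int(\alpha-m_P)_+\dd S$. The inequality $\Psi_P^\phi(m_P)\le0$ then forces both integrals to vanish.\qed

\section{The smoothness threshold}\label{app:threshold}

We prove Theorem~\ref{thm:threshold}. Two bounds hold in both cases. Since $P\in\cM(L_n)$ for large $n$, taking $r_n\equiv1$ and using \eqref{eq:np2} gives $\Len(P;(L_n))\ge\Len_\orc(P)$. Applying Theorem~\ref{thm:cover} and Lemma~\ref{lem:cons} to \texttt{ECP} with $\hat p=p$ and $\hat\pi=\pi$ gives $\Len(P;(L_n))\le\Len_*(P)$. The two subsections below prove the matching bounds.

For $c\in[1/2,3/2]^K$ and $u$ in the simplex, write $\sigma_c(u)=(u/c)/\sum_k(u_k/c_k)$. This map is Lipschitz jointly in $(c,u)$. We write $e_k$ for the $k$th unit vector.

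\subsection{Below the threshold}

Split each source into four folds of size $n'=\lfloor n/4\rfloor\ge2$. From a fold, form a pooled sample by drawing independent uniform $\kappa_i\in[K]$ and letting $X_i$ be the $i$th feature of source $\kappa_i$. The pairs $(X_i,\kappa_i)$ are i.i.d., with $X_i\sim Q:=S_X/K$ and $\E[e_{\kappa_i}\mid X_i]=\pi(X_i)$.

\paragraph{The method.}
Fix $\tau>0$, and cut $\cX$ into $M=\lceil L_n\sqrt d/\tau\rceil^d$ equal cubes $G_j$. On fold 1, fit $\hat p$ and an $L_n$-Lipschitz, simplex-valued $\hat\pi$. Let $a_j$ be one plus the number of pooled fold-2 features in $G_j$. On the pooled fold 3, put $W_i=e_{\kappa_i}-\hat\pi(X_i)$ and compute
\[
\hat\zeta=\binom{n'}2^{-1}\sum_{i<i'}\sum_j\frac{\one\{X_i,X_{i'}\in G_j\}\langle W_i,W_{i'}\rangle}{a_j}.
\]
Set
\[
\zeta_0=\frac{\tau^2}{M+n'},\qquad\eta=\frac{6}{n'^{3/2}\zeta_0},\qquad\alpha'=\alpha-4K\tau-\eta .
\]
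If $\alpha'\le0$, return $\cY$. Otherwise calibrate on fold 4 at level $\alpha'$. Use the plug-in method if $\hat\zeta\le\zeta_0$, and \texttt{ECP} with \eqref{eq:tuning} if not.

\begin{lemma}\label{lem:test}
Let the data come from any system in $\cM(L_n)$, with ratio vector $\pi$ and pooled feature law $Q$. Condition on fold 1 and let $\Delta=\pi-\hat\pi$.
\begin{enumerate}
\item[(a)] If $\int\|\Delta\|_2\dd Q>4\tau$, then $\P(\hat\zeta\le\zeta_0)\le\eta$.
\item[(b)] In all cases, $\P(\hat\zeta>\zeta_0)\le\zeta_0^{-1}\big(2n'^{-1}\int\|\Delta\|_2^2\dd Q+4n'^{-3/2}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_j=Q(G_j)$ and $\Delta_j=\int_{G_j}\Delta\dd Q$. Define
\[
\zeta=\sum_j\frac{\|\Delta_j\|_2^2}{a_j},\qquad V=\sum_j\frac{q_j^2}{a_j^2},\qquad\omega=\frac{\sqrt V}{n'} .
\]
Since $a_j-1$ is binomial, $\E[1/a_j]\le1/(n'q_j)$ when $q_j>0$. Using $a_j\ge1$ and Cauchy--Schwarz, we obtain
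\begin{equation}\label{eq:flat}
\E\omega\le n'^{-3/2},\qquad\E\zeta\le\frac1{n'}\int\|\Delta\|_2^2\dd Q .
\end{equation}

Given fold 2, $\hat\zeta$ is a U-statistic with mean $\zeta$. Since $\|W_i\|_2^2\le2$, its kernel has second moment at most $4V$. The conditional mean of the kernel given one argument has second moment at most $2\sum_jq_j\|\Delta_j\|_2^2/a_j^2\le2\sqrt V\zeta$. Hoeffding's variance formula gives
\[
\operatorname{Var}(\hat\zeta\mid\text{fold 2})\le\frac4{n'}\,2\sqrt V\zeta+\frac4{n'^2}\,4V=8\omega\zeta+16\omega^2\le(\zeta+4\omega)^2 .
\]
Thus $\E|\hat\zeta|\le2\E\zeta+4\E\omega$. Part (b) follows from \eqref{eq:flat} and Markov's inequality.

For (a), $\Delta$ varies by at most $2\tau$ within a cube, outside a null set. Hence $\sum_j\|\Delta_j\|_2>2\tau$. Since $\sum_ja_j=M+n'$, Cauchy--Schwarz gives $\zeta\ge4\zeta_0$. By Chebyshev's inequality,
\[
\P(\hat\zeta\le\zeta_0\mid\text{fold 2})\le\min\Big\{1,\ \frac{16}9\Big(\frac{2\omega}{\zeta_0}+\frac{\omega^2}{\zeta_0^2}\Big)\Big\}\le\frac{6\omega}{\zeta_0}.
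\]
Taking expectations and using \eqref{eq:flat} proves (a).
\end{proof}

\paragraph{Validity on $\cM(L_n)$.}
Given folds 1--3, the \texttt{ECP} branch has miscoverage at most $\alpha'$. For the conditional profile $m$ of the plug-in branch, Lemma~\ref{lem:cal} gives $\int(m-\alpha')\hat v\dd S\le0$. Since $B\ge1$,
\[
\bar\E[m-\alpha']\le\int|v-\hat v|\dd S\le K\int\|\Delta\|_2\dd Q .
\]
Now condition on fold 1 only. If $\int\|\Delta\|_2\dd Q\le4\tau$, both branches have miscoverage at most $\alpha'+4K\tau$. Otherwise the plug-in branch is used with probability at most $\eta$, and the miscoverage is at most $\alpha'+\eta$. Both bounds are at most $\alpha$.

\paragraph{Length.}
Suppose $L_n^d=o(n^{3/2})$. Let $\tau\to0$ so slowly that $n^{3/2}\zeta_0\to\infty$. Then $\alpha'\to\alpha$. Let the data come from $P^{r_n}$, whose sources converge to those of $P$ in total variation. Suppose that \eqref{eq:consistent} holds and that $\E\int\|\Delta\|_2^2\dd Q=O(n^{-1/2})$, where $\Delta$ and $Q$ refer to $P^{r_n}$. For large $n$, the ratio vector of $P^{r_n}$ is $\sigma_c(\pi)$ with $c_k=\int r_n\dd P_k\to1$, so $P^{r_n}\in\cM(L_n)$. By Lemma~\ref{lem:test}(b), the plug-in branch is used with probability tending to one. By Lemma~\ref{lem:cons}, the expected length is at most $\Len_\orc(P)+o(1)$.

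Such estimates exist. Take $\hat p=p$, and let $\hat\pi$ minimize $\sum_i\|e_{\kappa_i}-\sigma_c(\pi(X_i))\|_2^2$ over $c\in[1/2,3/2]^K$ on the pooled fold 1. All candidates are $L_n$-Lipschitz for large $n$, and the true ratio vector is among them. The excess squared-error risk is then $\int\|\Delta\|_2^2\dd Q$, and it is at most twice the uniform deviation of the empirical risk. A bounded class that is uniformly Lipschitz in a parameter from a bounded subset of $\R^K$ has expected uniform deviation $O(n^{-1/2})$, uniformly over distributions \citep[Example 19.7 and Corollary 19.35]{vdv}. This gives the required rate. It also gives \eqref{eq:consistent}, because the true ratio vectors converge uniformly to $\pi$ and the sources converge in total variation.\qed

\subsection{Above the threshold}

Suppose $L_n^d/n^{3/2}\to\infty$, and fix methods that are valid on $\cM(L_n)$. Below, $n$ is large and $C$ denotes constants that depend only on $P$, $K$ and $d$.

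\paragraph{Two priors.}
Let $\gamma\to0$ so slowly that $N=\lfloor\gamma L_n/2\rfloor$ and $M=N^d$ satisfy $M/n^{3/2}\to\infty$. Put
\[
\delta=n^{3/2}/M\to0,\qquad J=M/n\to\infty,\qquad\beta=\delta/J .
\]
Cut $\cX$ into $M$ cubes of side $1/N$, and let the cells $G_j$ be the concentric cubes of side $(1-\gamma)/N$. Distinct cells are at least $2/L_n$ apart. Each cell has $S_X$-mass at most $C/M$, and the mass outside the cells is at most $C\gamma$.

Declare each cell \emph{heavy} independently with probability $\beta$, and \emph{light} otherwise. Under both priors, every $D_k$ equals $J$ on heavy cells and $0$ outside the cells. Under prior 0, every $D_k$ equals $1$ on light cells, so $D$ is a common factor. Under prior 1, $D$ is given on light cells by \eqref{eq:D}, with $T=K+1$ and
\[
h^l=e_l\one_A\quad(l\le K),\qquad h^{K+1}=(1,\dots,1)\one_{A^c}.
\]
The set $A$ is chosen below, and all bounds are uniform in it. Define $c_k$ and $P^D$ as in Appendix~\ref{app:split}.

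The contribution of heavy cells to $c_k$ has mean at most $\beta J=\delta$. That of light cells has mean $1-o(1)$ and variance at most $C/M$. Hence, under both priors,
\begin{equation}\label{eq:mass}
\E\sum_k|c_k-1|\to0 .
\end{equation}
On the event $\cE=\{\max_k|c_k-1|\le1/2\}$, we have $P^D\in\cM(L_n)$. Indeed, on each cell the ratio vector of $P^D$ is either a fixed vertex or $\sigma_c(\pi)$, which is $C$-Lipschitz. Between cells it changes by at most $\sqrt2$, over a distance of at least $2/L_n$.

\paragraph{Poisson sampling.}
Given $D$, observe independent Poisson processes with intensities $4nD_k\dd P_k$. If each has at least $n$ points, run the method on $n$ points from each, chosen and ordered at random. Otherwise return $\cY$. Let $m_D$ be the resulting profile. On $\cE$, it is $m_{P^D}$ times a probability that tends to one uniformly. Therefore
\begin{equation}\label{eq:poisvalid}
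\int(m_D-\alpha)\max_k(\pi_kD_k/c_k)\dd S\le0\qquad\text{on }\cE .
\end{equation}
Let $m=\E_0[m_D]$ be the average under prior 0, which does not involve $A$. We take $A=\{m>\alpha\}$.

\paragraph{The data do not separate the priors.}
Under either prior, the observations in different cells are independent. Fix a cell $G_j$. Let $\mu$ be the measure on $[K]\times G_j\times\cY$ whose $k$th part is $4nP_k$. Its total mass is $\epsilon\le C/J$. View $D$ as a function on this space. Given $D$, a configuration of $b$ points $u_1,\dots,u_b$ has density $e^{-\mu(D)}\prod_iD(u_i)$ with respect to $\sum_b\mu^{\otimes b}/b!$.

Under prior 0, the marginal density is
\[
f_0=(1-\beta)e^{-\epsilon}+\beta e^{-J\epsilon}J^b\ \ge\ \max\{1/2,\ \beta J^b/C\}.
\]
Under prior 1, the marginal density $f_1$ satisfies
\[
|f_1-f_0|\le\Big|\E_\xi\Big[e^{-\mu(D)}\prod_iD(u_i)\Big]-e^{-\epsilon}\Big|\le
\begin{cases}C\epsilon^2,&b=0,\\ C\epsilon,&b=1,\\ T^b,&b\ge2,\end{cases}
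\]
where $\E_\xi$ averages over the label of a light cell. Here we used $0\le D\le T$ and $\E_\xi D=1$, which also gives $\E_\xi\mu(D)=\epsilon$. The $\chi^2$-divergence of $f_1$ from $f_0$ is therefore at most
\[
C\Big(\epsilon^4+\epsilon^3+\frac1\beta\sum_{b\ge2}\frac{(T^2\epsilon/J)^b}{b!}\Big)\le C\Big(\frac1{J^3}+\frac1{\beta J^4}\Big)\le\frac{C}{\delta J^3}.
\]
Summing over cells bounds the Kullback--Leibler divergence between the two marginal laws of the data by $CM/(\delta J^3)=C\delta$. By Pinsker's inequality, their total variation distance tends to zero.

This remains true if prior 1 is conditioned on $G_j$ being light with label $l$. The other cells are unaffected by the conditioning. The cell $G_j$ contains a point with probability at most $T\epsilon$ under the conditioned prior, and at most $\beta+\epsilon$ under prior 0. Consequently,
\begin{equation}\label{eq:blind}
\sup_{j,l,z}\Big|\E_1\big[m_D(z)\mid G_j\text{ is light},\ \xi_j=l\big]-m(z)\Big|\to0 .
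\end{equation}

\paragraph{The constraint.}
Let $I=\int(m_D-\alpha)\max_k(\pi_kD_k)\dd S$. On $\cE$ we have $\int|\pi_kD_k-\pi_kD_k/c_k|\dd S=|c_k-1|$, so \eqref{eq:poisvalid} gives $I\le\sum_k|c_k-1|$. In all cases, $I\le K+\sum_k|c_k-1|$. By \eqref{eq:mass}, $\E_1I\le o(1)$.

Heavy cells contribute at most $K\delta$ to $\E_1I$ in absolute value. On each light cell, condition on its label and apply \eqref{eq:blind}. Since $\sum_l\max_k(\pi_kh_k^l)=\one_A+v\one_{A^c}$, we obtain
\[
\E_1I=\int(m-\alpha)(\one_A+v\one_{A^c})\dd S+o(1)=B\Psi_P(m)+o(1).
\]
Thus $\Psi_P(m)\le o(1)$, and \eqref{eq:np1} yields
\[
\E_0\Len_P(m_D)=\Len_P(m)\ge\Len_*(P)-o(1).
\]

\paragraph{Choosing the common factor.}
Under prior 0, $\E_0\int|D_1-1|\dd S\le K\delta+C\gamma\to0$. Lengths are bounded by $\Lambda(\cY)$. By Markov's inequality, there are therefore realizations $r_n=D_1$ with
\[
\int|r_n-1|\dd S\to0\qquad\text{and}\qquad\Len_P(m_D)\ge\Len_*(P)-o(1).
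\]
For these realizations, $\cE$ holds eventually and $\sup_z|m_D-m_{P^{r_n}}|\to0$. The envelope of $P^{r_n}$ also converges to $\bar P$ in total variation. Hence $\Len_{P^{r_n}}(m_{P^{r_n}})\ge\Len_*(P)-o(1)$, which completes the proof of Theorem~\ref{thm:threshold}.\qed

\end{document}
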